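\documentclass{amsart}

\usepackage{mathtools}
\usepackage{bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\PR}{\mathcal{P}(\mathbb{R})}
\newcommand{\leb}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\ave}{\mathbb{E}}

\begin{document}

\title[The law of large numbers for Fr\'echet barycenters]%
{A Short Proof of the Law of Large Numbers\\
  for Fr\'echet Barycenters on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider probability measures on~$\rset$ and the transportation cost generated by a strictly convex function of the displacement.
Kroshnin and Sobolevski proved that the barycenter of an i.i.d.\ sample of such measures converges weakly, almost surely, to the barycenter of their law.
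We deduce this from one convexity inequality and the ordinary strong law, applied to the costs of countably many fixed perturbations of the limit.
No growth or smoothness assumption is made.
We also give short proofs of the quantile formula for the barycenter and of convergence in transportation cost.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The classical law of large numbers concerns arithmetic means, and so presupposes that observations can be added.
Fr\'echet \cite{Frechet} freed the mean from this requirement by defining it as a minimizer of the expected squared distance.
Agueh and Carlier \cite{AC} applied his definition to probability measures with the $2$-Wasserstein distance, and Kroshnin and Sobolevski \cite{KS} studied, on the real line, the general cost
\[
	J(\mu,\nu) := \inf\bigl\{\ave g(X-Y)\colon X\text{ has law }\mu,\ Y\text{ has law }\nu\bigr\}\in[0,+\infty],
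\]
where $g\colon\rset\to[0,\infty)$ is strictly convex and $g(0)=0$.

Let $\bm\mu$ be a random probability measure on~$\rset$ with law~$P$.
A \emph{Fr\'echet barycenter} of~$P$ is a minimizer of $\nu\mapsto\ave J(\bm\mu,\nu)$.
The main theorem of~\cite{KS} (Theorem~5 there) reads: \emph{if $\ave J(\bm\mu,\nu)$ is finite for at least one~$\nu$, then almost surely the barycenters of growing i.i.d.\ samples from~$P$ converge weakly to the barycenter of~$P$}.
We give a short proof under exactly this hypothesis (Theorem~\ref{thm:lln}), including existence and uniqueness of all the barycenters involved (Theorem~\ref{thm:exist}).

Here is the idea.
Let $q$ and~$q_n$ be the quantile functions of the population and sample barycenters.
They are monotone, so if $q_n$ overshoots~$q$ at a continuity point of~$q$, a small rectangle fits between the two graphs.
Raising $q$ by this rectangle moves it toward the sample minimizer~$q_n$, and by convexity cannot increase its sample cost.
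But it strictly increases the population cost.
For a fixed rectangle, the strong law of large numbers allows this to happen only finitely often, and countably many rectangles suffice.

To make the account complete we also reprove the two companion results of~\cite{KS}: the formula for the quantiles of the barycenter (Theorem~\ref{thm:formula}) and, under the same growth condition as there, convergence in the cost~$J$ (Theorem~\ref{thm:cost}).
Neither is used in the proof of Theorem~\ref{thm:lln}.

The earlier proofs known to us are of two kinds.
The one in~\cite{KS} works one quantile at a time.
It solves a scalar minimization problem at almost every level, shows that the solution is monotone in the level, assembles the solutions into a measure, and proves a law of large numbers for the scalar minimizers.
None of these steps occurs in our proof of Theorem~\ref{thm:lln}, which never needs to know what the barycenter is.
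The second kind rests on compactness: see Le Gouic and Loubes \cite{LGL}, Kroshnin \cite{K}, and Jaffe \cite{Jaffe}.
These works treat far more general spaces, for powers of a distance or for costs obeying a weak triangle inequality.
One shows that the empirical laws converge in a space of measures on measures, that the sample barycenters are relatively compact, and, by a semicontinuity argument, that their limit points are minimizers.
These three steps are also absent here; we use compactness only for existence, in the form of Helly's theorem.

Our ingredients are familiar.
Trapping the minimizer of a random convex function by its values at fixed points is the classical argument for convex $M$-estimators \cite{Huber,HP}, and \cite{KS} applies it to each quantile.
The four-point convexity inequality in Lemma~\ref{lem:between} appears in~\cite{KS}, where it serves to prove monotonicity.
Admitting non-monotone competitors is the device behind the multi-marginal problem of~\cite{AC}, and existence is obtained by the usual direct method.
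What we add is the observation that rectangles let the fixed-point comparison be made directly on the total cost, although its domain is infinite-dimensional.

Section~\ref{sec:basic} fixes notation and recalls how $J$ is computed from quantile functions.
Section~\ref{sec:bary} constructs the barycenter.
The law of large numbers is proved in Section~\ref{sec:weak}, and convergence in cost in Section~\ref{sec:cost}.
The Appendix proves the one classical fact about transportation that we use.

\section{Quantile functions and transportation on the line}
\label{sec:basic}

The space $\PR$ of probability measures on~$\rset$ carries the Borel $\sigma$-algebra of weak convergence.
We write $\leb$ for Lebesgue measure on $(0,1)$ and $u_\#\leb$ for its image under a map~$u$.
For $\mu\in\PR$ put $F_\mu(x):=\mu((-\infty,x])$, and let $Q_\mu(t):=\inf\{x\colon F_\mu(x)\ge t\}$, $0<t<1$, be the \emph{quantile function}.
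It is nondecreasing and satisfies
\begin{equation}
	\label{eq:galois}
	Q_\mu(t)\le x \iff t\le F_\mu(x).
\end{equation}
Hence $(Q_\mu)_\#\leb=\mu$.
Since $\mu\mapsto F_\mu(x)$ is upper semicontinuous by the portmanteau theorem, \eqref{eq:galois} also shows that $Q_\mu(t)$ is jointly measurable in $(\mu,t)$.

The optimality of the monotone coupling is classical (see, e.g., \cite{CSS}) and is also the starting point of~\cite{KS}.
A proof is given in the Appendix.

\addtocounter{theorem}{-1}
\begin{theorem}
	\label{thm:monotone}
	For all $\mu,\nu\in\PR$ we have $J(\mu,\nu)=\int_0^1 g(Q_\mu-Q_\nu)\,dt$.
\end{theorem}

\section{The Fr\'echet barycenter of a distribution}
\label{sec:bary}

\begin{definition}
	A probability distribution $P$ on~$\PR$ is \emph{admissible} if $\int J(\mu,\nu)\,dP(\mu)$ is finite for some $\nu\in\PR$.
	A measure $\nu$ minimizing this integral is then a \emph{Fr\'echet barycenter} of~$P$.
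\end{definition}

Finite weighted families are the case of finitely supported~$P$.
For any Borel function $u\colon(0,1)\to\rset$, monotone or not, set
\[
	\Phi_P(u):=\int_{\PR}\int_0^1 g\bigl(Q_\mu(t)-u(t)\bigr)\,dt\,dP(\mu)\in[0,+\infty],
\]
and let $u^\uparrow$ be the quantile function of $u_\#\leb$.
The pair $(Q_\mu,u)$ is a coupling of $\mu$ and $u_\#\leb$, so Theorem~\ref{thm:monotone} gives
\begin{equation}
	\label{eq:relax}
	\Phi_P(Q_\nu)=\int J(\mu,\nu)\,dP(\mu),\qquad \Phi_P(u^\uparrow)\le\Phi_P(u).
\end{equation}

\begin{theorem}
	\label{thm:exist}
	An admissible $P$ has a unique barycenter $\bary(P)$.
	Its quantile function~$q$ satisfies $\Phi_P(q)<\Phi_P(v)$ for every Borel function~$v$ that is not a.e.\ equal to~$q$.
\end{theorem}

\begin{proof}
	Let $m<\infty$ be the infimum of $\Phi_P$ over all Borel functions.
	By~\eqref{eq:relax} there is a minimizing sequence of nondecreasing functions, and by Helly's theorem a subsequence converges pointwise to a nondecreasing $u\colon(0,1)\to[-\infty,+\infty]$.
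	Setting $g(\pm\infty):=+\infty$ extends $g$ continuously, so Fatou's lemma gives $\Phi_P(u)\le m$.
	Thus $u$ is finite a.e., hence everywhere by monotonicity, and the quantile function $q:=u^\uparrow$ is a minimizer.
	If another minimizer~$v$ differed from~$q$ on a set of positive measure, strict convexity would give $\Phi_P((q+v)/2)<m$.
	By the identity in~\eqref{eq:relax}, $q_\#\leb$ is therefore the unique barycenter.
\end{proof}

The next formula, from \cite[Theorems~1 and~3]{KS}, is not needed until Section~\ref{sec:cost}.

\begin{theorem}
	\label{thm:formula}
	In the setting of Theorem~\ref{thm:exist}, for a.e.\ $t$ the point $q(t)$ is the unique minimizer of $y\mapsto f(t,y):=\int g(Q_\mu(t)-y)\,dP(\mu)$.
\end{theorem}

\begin{proof}
	For rational $r\ne0$ let $E_r:=\{t\colon f(t,q(t)+r)\le f(t,q(t))\}$.
	By Tonelli's theorem $E_r$ is Borel and $\Phi_P(q+r\ind_{E_r})\le\Phi_P(q)$, so $E_r$ is null by Theorem~\ref{thm:exist}.
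	If $f(t,y)\le f(t,q(t))$ for some $y\ne q(t)$, then by convexity the same inequality holds on the whole segment between $q(t)$ and~$y$, so $t$ belongs to one of the~$E_r$.
\end{proof}

\section{Weak convergence of sample barycenters}
\label{sec:weak}

We first note that moving a function toward the minimizer cannot increase its cost, even if different points move by different fractions of the way.

\begin{lemma}
	\label{lem:between}
	Let $P$ be admissible and let $q$ be the quantile function of $\bary(P)$.
	If $u$, $v$ are Borel functions and $v(t)$ lies in the closed segment between $u(t)$ and $q(t)$ for every~$t$, then $\Phi_P(v)\le\Phi_P(u)$.
\end{lemma}

\begin{proof}
	Put $w:=u+q-v$.
	At each~$t$ we have $v=(1-\lambda)u+\lambda q$ and $w=\lambda u+(1-\lambda)q$ for some $\lambda\in[0,1]$.
	Adding the two convexity inequalities gives
	\[
		g(Q_\mu-v)+g(Q_\mu-w)\le g(Q_\mu-u)+g(Q_\mu-q),
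	\]
	whence $\Phi_P(v)+\Phi_P(w)\le\Phi_P(u)+\Phi_P(q)$.
	By Theorem~\ref{thm:exist}, $\Phi_P(q)$ is finite and at most $\Phi_P(w)$.
\end{proof}

\begin{theorem}
	\label{thm:lln}
	Let $\bm\mu_1,\bm\mu_2,\dots$ be i.i.d.\ with an admissible law~$P$, and let $P_n:=\frac1n\sum_{i=1}^n\delta_{\bm\mu_i}$.
	Almost surely, every $P_n$ is admissible and $\bm\nu_n:=\bary(P_n)$ converges weakly to $\nu^*:=\bary(P)$.
\end{theorem}

\begin{proof}
	Let $q:=Q_{\nu^*}$.
	For a fixed~$u$, the quantity $\Phi_{P_n}(u)$ is an average of $n$ i.i.d.\ variables with values in $[0,+\infty]$ and mean $\Phi_P(u)$.
	By the strong law of large numbers (with truncation if the mean is infinite), $\Phi_{P_n}(u)\to\Phi_P(u)$ a.s.
	Fix an outcome for which this holds for $u=q$ and for the countably many functions $u=q+r\ind_I$, where $r\ne0$ is rational and $I\subset(0,1)$ is a nonempty open interval with rational endpoints.

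	Since $\Phi_{P_n}(q)$ has a finite limit, every $J(\bm\mu_i,\nu^*)$ is finite, so every $P_n$ is admissible.
	Put $q_n:=Q_{\bm\nu_n}$.
	Theorem~\ref{thm:exist} gives $\Phi_P(q+r\ind_I)>\Phi_P(q)$, and therefore, for each $r$ and~$I$,
	\begin{equation}
		\label{eq:eventually}
		\Phi_{P_n}(q+r\ind_I)>\Phi_{P_n}(q)\quad\text{for all large }n.
	\end{equation}

	Let $t$ be a continuity point of~$q$ and let $r>0$ be rational.
	Choose an interval $I$ as above, to the right of~$t$, on which $q\le q(t)+r$.
	If $q_n(t)\ge q(t)+2r$, then $q_n\ge q+r$ on~$I$, because $q_n$ is nondecreasing.
	Then $q+r\ind_I$ lies between $q$ and~$q_n$, and Lemma~\ref{lem:between}, applied to~$P_n$, yields $\Phi_{P_n}(q+r\ind_I)\le\Phi_{P_n}(q)$.
	By~\eqref{eq:eventually} this happens for only finitely many~$n$.
	In the same way, using $q-r\ind_I$ with an interval $I$ to the left of~$t$ on which $q\ge q(t)-r$, we get $q_n(t)\le q(t)-2r$ for only finitely many~$n$.

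	Thus $q_n\to q$ outside the countable set of discontinuities of~$q$.
	For every bounded continuous~$\varphi$, dominated convergence now gives
	\[
		\int\varphi\,d\bm\nu_n=\int_0^1\varphi(q_n)\,dt\to\int_0^1\varphi(q)\,dt=\int\varphi\,d\nu^*.\qedhere
	\]
\end{proof}

\begin{remark}
	Independence was used only to make countably many real averages converge.
	With Birkhoff's theorem in place of the strong law, the same proof covers stationary ergodic sequences.
\end{remark}

\section{Convergence of sample barycenters in transportation cost}
\label{sec:cost}

In this section only, we impose the growth condition of~\cite{KS}: for some $A,B\ge0$,
\begin{equation}
	\label{eq:growth}
	g(x-y)\le A+B\bigl(g(x)+g(y)\bigr)\qquad\text{for all }x,y\in\rset.
\end{equation}
The following is \cite[Theorem~6]{KS}.
The bound~\eqref{eq:dominate} is the one used there.
Instead of then cutting off the two ends of $(0,1)$, we conclude by one application of Fatou's lemma, as in Pratt's form of dominated convergence \cite{Pratt}.

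\begin{theorem}
	\label{thm:cost}
	If \eqref{eq:growth} holds in the setting of Theorem~\ref{thm:lln}, then $J(\bm\nu_n,\nu^*)\to0$ and $J(\nu^*,\bm\nu_n)\to0$ almost surely.
\end{theorem}

\begin{proof}
	Put $h_n:=\frac1n\sum_{i=1}^n g(Q_{\bm\mu_i}-q)$ and $h:=\ave g(Q_{\bm\mu_1}-q)$.
	By the strong law at each~$t$ and Fubini's theorem, almost surely $h_n\to h$ a.e.
	By the preceding proof, almost surely also $q_n\to q$ a.e.\ and $\int_0^1h_n\,dt\to\int_0^1h\,dt=\Phi_P(q)<\infty$.
	Fix such an outcome.

	Apply \eqref{eq:growth} with $x=Q_{\bm\mu_i}-q$ and $y=Q_{\bm\mu_i}-q_n$, and average over~$i$.
	By Theorem~\ref{thm:formula} for~$P_n$, the average of the terms $g(y)$ is at most~$h_n$ a.e., so
	\begin{equation}
		\label{eq:dominate}
		g(q_n-q)\le A+2Bh_n\quad\text{a.e.}
	\end{equation}
	Fatou's lemma for the nonnegative functions $A+2Bh_n-g(q_n-q)$ gives
	\[
		A+2B\,\Phi_P(q)\le A+2B\,\Phi_P(q)-\limsup_{n\to\infty}\int_0^1 g(q_n-q)\,dt.
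	\]
	By Theorem~\ref{thm:monotone} this means $J(\bm\nu_n,\nu^*)\to0$.
	Exchanging $x$ and~$y$ gives the other limit.
\end{proof}

\appendix

\section*{Appendix: Optimality of the monotone coupling}

We reproduce the classical argument based on the Hoeffding--Fr\'echet bound (cf.~\cite{CSS}).

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
	Let $\alpha$ and $\beta$ be the measures on $[0,\infty)$ whose distribution functions are the right derivatives of $s\mapsto g(s)$ and $s\mapsto g(-s)$.
	Then
	\[
		g(z)=\int(z-s)_+\,d\alpha(s)+\int(-z-s)_+\,d\beta(s),\qquad z\in\rset.
	\]
	By Tonelli's theorem and symmetry, it suffices to show that for each~$s$ the pair $(X,Y)=(Q_\mu,Q_\nu)$ on $((0,1),\leb)$ minimizes $\ave(X-Y-s)_+$ among all pairs with laws $\mu$ and~$\nu$.
	For any such pair,
	\[
		\ave(X-Y-s)_+=\int_\rset\Pr(Y\le x,\ X>x+s)\,dx\ge\int_\rset\bigl(F_\nu(x)-F_\mu(x+s)\bigr)_+\,dx.
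	\]
	For $(Q_\mu,Q_\nu)$ the event in the middle is $\{t\colon F_\mu(x+s)<t\le F_\nu(x)\}$ by~\eqref{eq:galois}, so equality holds.
\end{proof}

\end{document}
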